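# Identification of infinite server queues with hidden Markovian multivariate inputs from their departure times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$ stationary infinite server queues (equivalently, $k$ types of Incurred But Not Reported claims) fed by a Markovian, or more generally rational, arrival process with bounded batches. Service times are independent, with an arbitrary distribution on $[0,\infty)$ for each queue. Only the departure times from each queue are observed. We determine exactly when two such systems have the same output. Within this family, the output always determines the distribution of the input, although the number of phases is unknown. In each group of queues whose input cannot be split into independent parts, it also determines all service time distributions up to one common translation, unless the input of the group is Poisson with batches of at most two customers. As a consequence, we characterize the systems whose output is again a rational arrival process. The identification theorem applies to semi-Markovian multivariate inputs with matrix-exponential interarrival times, and we show that it fails for deterministic interarrival times.

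## 1. Introduction

An infinite server queue moves each point of its input by an independent random delay. In actuarial terms, the arrivals are claim occurrences, the departures are reports, and the customers in service are the Incurred But Not Reported (IBNR) claims. Much work has gone into computing this unobserved quantity when the arrivals are correlated. Masuyama and Takine [MT02] treat several batch Markovian streams. Rabehasaina and Woo [RW18] treat multivariate batches which form a Markov chain and arrive at renewal times, with a discount factor. These computations take the input and the delay distributions as known. We ask whether the stream of departures determines them.

For Poisson arrivals it does not, because the output is Poisson whatever the service time distribution [Mi63]. Classical identification results use additional observations. Brown [Br70], Milne [Mi70] and Goldenshluger [G18] observe both the arrivals and the departures of the $M/G/\infty$ queue, and Brillinger [Br74] does so for general stationary inputs. Kendall and Lewis [KL65] identify the $GI/G/\infty$ queue, up to a translation of the service time, from the departure times together with the order in which the customers arrived. See [ANT21] for a survey, and [GM27] for recent results on networks, again based on entry and exit records.

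In the present paper no arrival is observed. The input is a multitype batch Markovian arrival process with bounded batches, or more generally a rational arrival process in the sense of [AB99]. Its phases are hidden and their number is unknown. The delays are nonnegative and independent, with a distribution depending on the type, and no moment or smoothness condition is imposed on them. Each departure shows its time and its type.

Theorem 10 describes all pairs of such systems with the same output. The two inputs must have the same distribution. On each indecomposable class of types, the delay distributions must agree up to a common translation, which no stationary observation could detect. The only exception is a class whose arrivals are Poisson with batches of size at most two, and there we describe exactly what is determined. For a single stream without batches, the Poisson process is thus the only Markovian input that conceals the shape of the service time distribution.

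We know of no earlier result of this kind for inputs with hidden phases. The closest ideas come from blind deconvolution. Lii and Rosenblatt [LR82] use spectra of higher order to recover a linear filter applied to non-Gaussian white noise, and Gamboa and Gassiat [GG96] treat signals with finitely many values. For Poisson batches of size three our statement is a version of Kotlarski's lemma [K67]. Here the spectra of the input are unknown rational functions, so comparing spectra determines the transform of a delay only up to a rational factor. The main task is to show that such a factor, for instance an exponential stage of service, cannot be absorbed into the hidden phases. We use minimal representations, familiar from the study of directly observed Markovian processes [R96], and Lie algebra methods from bilinear control theory [Bk72]. They reduce the problem to a matrix equation. This equation has nontrivial algebraic solutions, and we exclude them by using the positivity of probabilities.

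Section 2 describes the model. Section 3 proves the identification theorem. Section 4 treats a single queue and determines when the output is again rational. Section 5 gives a counterexample with deterministic interarrival times. Section 6 applies the results to the two semi-Markovian models of [RW18].

## 2. Model description

The *input* is a stationary marked point process $(T_i,X_i)_{i\in\mathbb Z}$ with distinct arrival times $T_i$. The batches $X_i=(X_{i1},\dots,X_{ik})$ take values in a finite set $\mathcal S\subset\mathbb N^k\setminus\{0\}$. At time $T_i$ there arrive $X_{ij}$ customers of type $j$, and every type has a positive arrival rate. Each customer of type $j$ leaves after a delay distributed as a random variable $L_j$ with values in $[0,\infty)$. The delays are independent of each other and of the input. The *output* is the family of the $k$ point processes of departure times, counted with multiplicity. Batches whose members share one delay, as in [RW18], are covered in Section 6.

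For a bounded measurable matrix function $H(t)$, let $M[H](a,b)$ be the solution of
$$\partial_bM[H](a,b)=M[H](a,b)H(b),\qquad M[H](a,a)=I.$$
The input is called *rational* if there are real $d\times d$ matrices $D_n$, $n\in\mathcal S\cup\{0\}$, a real row vector $\pi$ and a real column vector $v$ with $\pi v=1$, which satisfy two conditions. First, with $Q=\sum_nD_n$,
$$e^{tQ}\longrightarrow v\pi,\qquad t\to\infty. \tag{1}$$
Second, for all $a<b$ and all bounded measurable complex functions $\zeta_n$,
$$\mathbb E\prod_{a<T_i\le b}\zeta_{X_i}(T_i)=\pi\,M\Big[D_0+\sum_{n\in\mathcal S}\zeta_nD_n\Big](a,b)\,v. \tag{2}$$
Condition (1) implies $\pi Q=0$ and $Qv=0$. A stationary batch Markovian arrival process with bounded batches and an irreducible finite generator $Q$ is rational: $\pi$ is the stationary distribution and $v$ is the vector of ones. The rational class is strictly larger, see [P26].

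We divide the types into *classes* by taking the finest partition of $\{1,\dots,k\}$ whose blocks have mutually independent arrivals. Its existence is checked in Section 3.1. The input restricted to a class is again rational, as follows from (2) with weights depending only on the corresponding coordinates of the batch. A class is *exceptional* if its input is compound Poisson and each batch contains at most two customers of the class.

**Notation.** Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb C^k$, let $\mathbf 1$ be their sum, and write $z^n=\prod_jz_j^{n_j}$ and $\partial_j=\partial/\partial z_j$. We put $\varphi_j(\omega)=\mathbb E(e^{i\omega L_j})$ and
$$D(z)=\sum_nz^nD_n,\qquad \theta(z)=\frac{\operatorname{tr}D(z)}d,\qquad D^\circ(z)=D(z)-\theta(z)I=\sum_nz^nD_n^\circ,$$
with $D_n=0$ for $n\notin\mathcal S\cup\{0\}$. For bounded measurable $h:\mathbb R\to\mathbb C^k$ supported in $[a,b]$, the generating functional of the input is
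$$\Phi(h)=\mathbb E\prod_i(\mathbf 1+h(T_i))^{X_i}=\pi M[D(\mathbf 1+h)](a,b)v. \tag{3}$$
It determines the distribution of the input, and $\varepsilon\mapsto\Phi(\varepsilon h)$ is entire. We write $[A,B]=AB-BA$. For a Lie algebra $\mathfrak g$, the ideal $[[\mathfrak g,\mathfrak g],[\mathfrak g,\mathfrak g]]$ is denoted by $\mathfrak g^{(2)}$. When two systems are compared, a tilde marks the objects of the second.

We shall need three classical results. For (b) see [H72, Proposition 19.1], and for (c) see [Bo54, Chapter 6].

**Lemma 1.**

(a) *(Burnside; Skolem–Noether.) A unital subalgebra of $\mathbb C^{d\times d}$ with no nontrivial invariant subspace equals $\mathbb C^{d\times d}$. Every automorphism of the real algebra $\mathbb R^{d\times d}$ is a conjugation.*

(b) *(Cartan.) If a complex Lie algebra $\mathfrak g\subset\mathbb C^{d\times d}$ has no nontrivial invariant subspace, then $\mathfrak g^{(2)}=[\mathfrak g,\mathfrak g]$ and $\mathfrak g\subset\mathfrak g^{(2)}+\mathbb CI$.*

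(c) *An entire function of exponential type zero which is $O(|s|^m)$ on the real line is a polynomial of degree at most $m$.*

A representation (1)–(2) is *minimal* if $d$ is as small as possible. Throughout Section 3 the representations are minimal.

**Lemma 2.** *In a minimal representation, $I$ and the matrices $D_n$ generate the algebra $\mathbb R^{d\times d}$.*

*Proof.* Let $\mathcal A$ be the algebra they generate. Conditions (1) and (2) persist when the matrices are restricted to $\mathcal Av$, and also when we pass to the quotient by $\{u:\pi\mathcal Au=0\}$. By minimality, $\mathcal Av$ contains all column vectors and $\pi\mathcal A$ contains all row vectors. By (1), $v\pi\in\mathcal A$. Hence $\mathcal A$ contains every matrix of rank one. ∎

## 3. General results

### 3.1. The cumulant spectra

A *word* is a sequence $w=(j_1,\dots,j_m)$ of types, with repetitions allowed. For scalar test functions $h_1,\dots,h_m$, consider the coefficients of $\varepsilon_1\cdots\varepsilon_m$ in $\Phi(\sum_l\varepsilon_lh_le_{j_l})$ and in its logarithm. They are the integrals of $h_1\otimes\dots\otimes h_m$ against the factorial moment measure and the factorial cumulant measure $C_w$ respectively, see [DV]. By stationarity, in the coordinates $t_1$ and $x_l=t_l-t_1$, $l\ge2$, we have $C_w=dt_1\,c_w(dx)$. Let $\Omega_m=\{\omega\in\mathbb R^m:\sum_l\omega_l=0\}$.

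**Proposition 3.** *For a rational input, $c_w$ is a finite signed measure, and*
$$R_w(\omega)=\int e^{i(\omega_2x_2+\dots+\omega_mx_m)}c_w(dx),\qquad\omega\in\Omega_m,$$
*is a rational function. The corresponding function for the output is*
$$R_w(\omega)\prod_{l=1}^m\varphi_{j_l}(\omega_l). \tag{4}$$

*Proof.* For an ordered partition $(B_1,\dots,B_r)$ of $\{1,\dots,m\}$, consider the set of $t\in\mathbb R^m$ such that $t_l=u_a$ for $l\in B_a$, with $u_1<\dots<u_r$. These sets partition $\mathbb R^m$. Put $D^B=(\prod_{l\in B}\partial_{j_l})D(\mathbf 1)$. Expanding (3) shows that on this set the moment measure has density
$$\pi D^{B_1}e^{(u_2-u_1)Q}D^{B_2}\cdots e^{(u_r-u_{r-1})Q}D^{B_r}v$$
with respect to $du_1\cdots du_r$. A product of moment measures charges this set only if it splits none of the $B_a$. The density of $C_w$ is therefore obtained by applying the moment–cumulant formula to the above expression and its analogues for the subsets of $\{1,\dots,r\}$.

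Write $e^{(u_{a+1}-u_a)Q}=v\pi+Y_a$, where $Y_a$ lies in the linear space $\{Y:\pi Y=0,\ Yv=0\}$. The cumulant density is a polynomial in the coordinates of $Y_1,\dots,Y_{r-1}$. If $Y_a$ is replaced by $0$, all moments factorize between the indices up to $a$ and those after $a$, so the cumulant vanishes. Thus every monomial contains a coordinate of every $Y_a$. By (1), the density is a linear combination of functions
$$\prod_{a<r}(u_{a+1}-u_a)^{l_a}e^{-\gamma_a(u_{a+1}-u_a)},\qquad\operatorname{Re}\gamma_a>0.$$
These are integrable in the gaps and have rational Fourier transforms.

Distinct customers have independent delays. Hence the factorial moment measures of the output are those of the input convolved with the product of the delay distributions. The same then holds for the cumulant measures, which gives (4). ∎

Call $w$ *active* if $R_w\not\equiv0$, and call two types *linked* if they occur in a common active word. The blocks of a partition have independent arrivals exactly when $\Phi$ factorizes over them, that is, when no active word meets two blocks. So the classes are the connected components for the relation of being linked.

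**Proposition 4.** *A class of a rational input is exceptional if and only if it has no active word of length at least three.*

*Proof.* Restrict the input to the class. For a compound Poisson input with batch rates $\lambda_n$,
$$\log\Phi(h)=\int\Psi(h(t))\,dt,\qquad \Psi(x)=\sum_n\lambda_n\big((\mathbf 1+x)^n-1\big), \tag{5}$$
and the degree of $\Psi$ is the largest batch size. This proves one implication.

Conversely, suppose that no word of length at least three is active. Then $\Phi$ is the exponential of a quadratic functional. If $h_-$ and $h_+$ are supported on the two sides of $0$, then
$$\Phi(sh_-+s'h_+)=\Phi(sh_-)\Phi(s'h_+)e^{\gamma ss'},$$
where $\gamma$ is the second cumulant evaluated at $(h_-,h_+)$. By (3), the left side is a sum of $d$ products of a function of $s$ and a function of $s'$. Since $\Phi$ does not vanish, so is $e^{\gamma ss'}$, and this forces $\gamma=0$.

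Hence each $c_{(j,j')}$ is concentrated at $0$, and $\log\Phi(h)=\int\Psi(h(t))\,dt$ for a polynomial $\Psi$ of degree at most two. The input has stationary independent increments, so it is compound Poisson. By (5) its batches have size at most two. ∎

A continuous function $F$ on a neighbourhood of $0$ will be called rational if $P_2F=P_1$ there, for coprime polynomials with $P_2\ne0$. If $P_2$ vanished on an affine hyperplane meeting the neighbourhood, then so would $P_1$, contradicting coprimality. Hence the restrictions of $F$ to affine subspaces are rational too.

**Lemma 5.** *Let $m\ge3$, and let $f_1,\dots,f_m$ be continuous near $0$ with $f_l(0)=1$. If $\prod_lf_l(\omega_l)$ is rational near $0$ in $\Omega_m$, there is $a\in\mathbb C$ such that every $e^{-a\omega}f_l(\omega)$ is rational near $0$. If the product is constant, then $f_l(\omega)=e^{a\omega}$ near $0$.*

*Proof.* Put $f(x)=1/f_3(-x)$. Setting all variables except $\omega_l$ and $\omega_3$ to zero shows that $f_l/f$ is rational for $l\ne3$. Keeping only $\omega_1,\omega_2,\omega_3$ then shows that
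$$\sigma(x,y)=\frac{f(x+y)}{f(x)f(y)}$$
is rational. If the product is constant, all these functions equal $1$, and the last assertion follows from Cauchy's equation.

For each small $x_0$, there is a small $y_0$ such that the denominator of $\sigma$ is nonzero at $(x_0,y_0)$. Integrate $\log f(x)=\log f(x+y)-\log f(y)-\log\sigma(x,y)$ against a smooth density concentrated near $y_0$. This shows that $f$ is smooth near $x_0$.

Let $g=f'/f$. The function $g(x+y)-g(y)=\partial_y\sigma/\sigma$ is continuous and rational, so $g$ is rational. Fix a small $y\ne0$ which is not a difference of two poles of $g$. Then $g(x+y)-g(x)$ is the logarithmic derivative of a rational function of $x$. It therefore vanishes at infinity and has only simple poles with integer residues. By the choice of $y$ no poles cancel, so $g(x)=a+\sum_in_i/(x-x_i)$ with integers $n_i$. Thus $e^{-ax}f(x)$ is rational, and the lemma follows. ∎

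### 3.2. Matrix products along constrained paths

Let $p=(p_1,\dots,p_k)$ be nonzero real polynomials, and write $p(\partial)f=(p_j(d/dt)f_j)_{j\le k}$. A *$p$-path* is a function
$$z(t)=\mathbf 1+p(\partial)f(t),\quad 0\le t\le T,\qquad\text{with } T>0,\ f\in C_c^\infty((0,T);\mathbb R^k).$$
The concatenation of two $p$-paths is a $p$-path. For a matrix polynomial $H$, we abbreviate $M[H(z(\cdot))](0,T)$ to $M[H(z)]$. The next two results show that $p$-paths still detect all the phases of a minimal representation.

**Lemma 6.** *Let $H$ be a matrix polynomial on $\mathbb C^k$, and let $\mathfrak g$ be the complex Lie algebra generated by its values. If a complex subspace $W$ of row vectors is invariant under $M[H(z)]$ for every $p$-path $z$, then it is invariant under $\mathfrak g^{(2)}$.*

*Proof.* With $\xi=(f_j^{(l)})_{j\le k,\ l<\deg p_j}$, the equation $p(\partial)f=h$ becomes a linear system $\xi'=\Gamma\xi+\Lambda h$ with real control $h$. By Hermite interpolation, any state can be steered to any other in unit time, by a control depending linearly on the two states.

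Suppose that a bounded piecewise continuous control $h$ steers $0$ to $0$. The corresponding $f$, extended by zero, has compact support and satisfies $p(\partial)f=h$ on $\mathbb R$. Mollifying $f$ shows that $M[H(\mathbf 1+h)]$ is a limit of matrices of $p$-paths. Being invertible, it maps $W$ onto $W$.

Define $W_\xi=W\,M[H(\mathbf 1+h)]$, where $h$ steers $0$ to $\xi$. This does not depend on $h$, because appending a fixed control from $\xi$ to $0$ maps this space onto $W$. The linear choice of controls shows that $W_\xi$ depends smoothly on $\xi$. So $\mathcal W=\{(\xi,\psi):\psi\in W_\xi\}$ is a smooth submanifold. For each $x\in\mathbb R^k$ it is invariant under the forward flow of the vector field
$$V_x(\xi,\psi)=\big(\Gamma\xi+\Lambda x,\ \psi H(\mathbf 1+x)\big).$$
Hence the $V_x$, and all their iterated Lie brackets, are tangent to $\mathcal W$.

Brackets are computed separately in the two components. In the first component, the bracket of two fields of the form $c\Gamma\xi+b$ is a constant field, and constant fields commute. The second derived algebra of the real Lie algebra generated by the $V_x$ thus consists of fields $(0,\psi Y)$, and the matrices $Y$ that occur span $\mathfrak g^{(2)}$. Tangency at $\xi=0$ gives $WY\subset W$. ∎

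**Corollary 7.** *Suppose that $I$ and the values of $H$ generate the algebra $\mathbb C^{d\times d}$.*

(a) *The matrices $M[H(z)]$, for $p$-paths $z$, span $\mathbb C^{d\times d}$.*

(b) *Let $B$ be a matrix polynomial and $\mu\in\mathbb C$. If, for every $p$-path $z$,*
$$\int_0^Te^{\mu t}M[H(z)](0,t)\,B(z(t))\,M[H(z)](t,T)\,dt=0, \tag{6}$$
*then every value of $B$ is a multiple of $I$.*

*Proof.* By Lemma 1(b), $I$ and $\mathfrak g^{(2)}$ generate the algebra $\mathbb C^{d\times d}$.

(a) The span is closed under products by concatenation, and it contains $I$ as a limit when $T\to0$. By Lemma 6 it has no nontrivial invariant subspace. Lemma 1(a) applies.

(b) Let $\mathfrak G$ be the Lie algebra generated by the values of
$$\mathbf H=\begin{pmatrix}H+\mu I&B\\0&H\end{pmatrix}.$$
The upper right block of $M[\mathbf H(z)]$ is the integral in (6). Lemma 6, applied to the rows $(\psi,0)$, shows that the elements of $\mathfrak G^{(2)}$ are block diagonal. Their two diagonal blocks are equal, because $\mu I$ disappears from the diagonal blocks of a bracket. Hence $\mathfrak G^{(2)}=\{\operatorname{diag}(Y,Y):Y\in\mathfrak g^{(2)}\}$. Since this is an ideal, the upper right block $[B(x),Y]$ of $[\mathbf H(x),\operatorname{diag}(Y,Y)]$ vanishes. So $B(x)$ commutes with $\mathfrak g^{(2)}$, and hence with every matrix. ∎

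### 3.3. Exclusion of rational factors

The next proposition is the central step. Its proof uses that the left side of (2) is an expectation under a probability measure.

**Proposition 8.** *Consider a minimal representation of a rational input. Suppose that a type $j$, a number $\mu\in\mathbb C$ and a complex matrix $A$ of trace zero satisfy*
$$\partial_jD^\circ(z)=[D^\circ(z),A]+\mu A,\qquad z\in\mathbb C^k. \tag{7}$$
*Then $\partial_jD^\circ=0$.*

*Proof. Step 1: two nilpotent matrices.* In terms of coefficients, (7) reads
$$(n_j+1)D^\circ_{n+e_j}=[D_n^\circ,A]+\mu A\,\mathbb 1_{[n=0]}. \tag{8}$$
Only finitely many $D_n^\circ$ are nonzero, so a power of the derivation $X\mapsto[X,A]$ annihilates each of them. By Lemma 2 and the Leibniz rule, this derivation is nilpotent on $\mathbb C^{d\times d}$. Its eigenvalues are the differences of the eigenvalues of $A$. As $\operatorname{tr}A=0$, the matrix $A$ is nilpotent.

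Assume that $\partial_jD^\circ\ne0$. Among the $n$ with $D_n^\circ\ne0$, fix one with $n_j$ maximal, so that $n_j\ge1$. Put $N=D_n^\circ$. By (8), $[N,A]=0$, and $n_jN$ is the sum of $Y=[D^\circ_{n-e_j},A]$ and a multiple of $A$. Thus $Y$ commutes with $A$. As in Jacobson's lemma,
$$\operatorname{tr}Y^l=\operatorname{tr}[Y^{l-1}D^\circ_{n-e_j},A]=0,\qquad l\ge1,$$
so $Y$ is nilpotent. Being a sum of commuting nilpotent matrices, $N$ is nilpotent.

*Step 2: a polynomial identity.* For $u\in\mathbb C$,
$$D^\circ(z+ue_j)=e^{-uA}D^\circ(z)e^{uA}+\mu uA,$$
because both sides solve $dX/du=[X,A]+\mu A$ and agree at $u=0$. For bounded complex functions $z(t)$ and $y(t)$ on $[0,T]$, put $K(z,y)=M[D^\circ(z)+yN](0,T)$. Differentiation in $T$, using the last identity and $[N,A]=0$, gives
$$K(z+ce^{\mu t}e_j,\,y)=e^{-cA}K(z,y)\,e^{ce^{\mu T}A}.$$
The coefficients of $D^\circ$ are real, so the same holds for $\bar\mu$ and $\bar A$. With $z_c(t)=z(t)+c(e^{\mu t}+e^{\bar\mu t})e_j$, we obtain
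$$K(z_c,y)=e^{-c\bar A}e^{-cA}K(z,y)\,e^{ce^{\mu T}A}e^{ce^{\bar\mu T}\bar A}. \tag{9}$$
For fixed $z$ and $y$, this is a polynomial in $c$ of degree at most $\nu=4d$.

*Step 3: positivity.* Choose $T_*>0$ such that $e^{\mu t}+e^{\bar\mu t}\ge1$ on $[0,T_*]$. Fix $T\le T_*$ and measurable functions $z:[0,T]\to[1,2]^k$ and $y:[0,T]\to[-1,1]$. Let $s\in\mathbb R$ and $c\ge1+s^2$, and consider the weights
$$\zeta_{n'}(t)=z_c(t)^{n'}+isy(t)\,\mathbb 1_{[n'=n]},\qquad n'\in\mathcal S.$$
They are positive for $n'\ne n$. Since $n_j\ge1$, we have $z_c(t)^n\ge c$, and therefore
$$|\zeta_n(t)|=z_c(t)^n+\eta(t),\qquad 0\le\eta(t)\le\frac{s^2}{2c}\le1.$$
Apply (2) to both sides of $|\mathbb E\prod\zeta_{X_i}(T_i)|\le\mathbb E\prod|\zeta_{X_i}(T_i)|$. The factor $\exp\int_0^T\theta(z_c(t))\,dt$ appears on both sides and cancels. As $\lambda=\operatorname{tr}D_n/d$ is real, what remains is
$$|\pi K(z_c,isy)v|\le e^{\lambda\int_0^T\eta}\,\pi K(z_c,\eta)v\le Cc^\nu. \tag{10}$$
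The last bound follows from (9) and $0\le\eta\le1$, with $C$ independent of $s$ and $c$.

A polynomial $P$ of degree at most $\nu$ satisfies $P(0)=\sum_{l=1}^{\nu+1}(-1)^{l-1}\binom{\nu+1}{l}P(lc_0)$. Take $P(c)=\pi K(z_c,isy)v$ and $c_0=1+s^2$. Then (10) yields
$$|\pi K(z,isy)v|\le C'(1+s^2)^\nu,\qquad s\in\mathbb R.$$

*Step 4: the contradiction.* The function $s\mapsto\pi K(z,isy)v$ is entire. For each $\varepsilon>0$ there is an operator norm in which the nilpotent matrix $N$ has norm at most $\varepsilon$. By Gronwall's inequality, the function is then $O(e^{\varepsilon T|s|})$ on $\mathbb C$. By Lemma 1(c), it is a polynomial of degree at most $2\nu$.

Put $m=2\nu+1$ and $M(a,b)=M[D^\circ(z)](a,b)$. The coefficient of $s^m$ vanishes, that is,
$$\int_{0<t_1<\dots<t_m<T}\pi M(0,t_1)NM(t_1,t_2)N\cdots NM(t_m,T)v\ \prod_{l=1}^m y(t_l)\,dt=0.$$
This holds for every $y$. By polarization and continuity, the factor $\pi M(0,t_1)N\cdots NM(t_m,T)v$ vanishes identically. Taking $z$ piecewise constant, we get
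$$\pi U_0NU_1N\cdots NU_mv=0 \tag{11}$$
whenever each $U_l$ is a product of matrices $e^{uD^\circ(x)}$, with $x\in[1,2]^k$ and small $u>0$. The left side is entire in the durations $u$, so we may differentiate at $0$. Thus (11) holds when the $U_l$ are arbitrary, possibly empty, products of matrices $D^\circ(x)$. By Lemma 2 it holds for all matrices $U_l$.

Since $N\neq0$, there are a row $a$ and a column $b$ with $aNb=1$. Take $U_0=va$, $U_m=b\pi$, and $U_l=ba$ otherwise. Then the left side of (11) equals $1$, a contradiction. ∎

Algebra alone would not give this conclusion. Let $Q$ be the generator of the cycle $1\to2\to3\to1$ with unit rates, and let $A$ have a single nonzero entry, at $(1,2)$. Then $A^2=AQA=0$, so $D(z)=Q+(z-1)([Q,A]+\mu A)$ solves (7) with $\partial_1D^\circ\ne0$. For large real $\mu$, its coefficients generate $\mathbb R^{3\times3}$.

**Proposition 9.** *For each $j$, let $p_j$ and $q_j$ be coprime real polynomials with $p_j(0)=q_j(0)=1$. Suppose that two rational inputs satisfy*
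$$\Phi(p(\partial)f)=\tilde\Phi(q(\partial)f),\qquad f\in C_c^\infty(\mathbb R;\mathbb R^k). \tag{12}$$
*If $p_j\ne q_j$, then $\partial_jD^\circ=0$ and $\partial_j\tilde D^\circ=0$ in minimal representations.*

*Proof. Step 1: a common basis.* Let $\mathcal C$ be the real span of the pairs
$$\big(M[D(\mathbf 1+p(\partial)f)],\ M[\tilde D(\mathbf 1+q(\partial)f)]\big),\qquad T>0,\ f\in C_c^\infty((0,T);\mathbb R^k).$$
It is an algebra, and by Corollary 7(a) it projects onto both full matrix algebras. By (12), $\pi Xv=\tilde\pi\tilde X\tilde v$ for all $(X,\tilde X)\in\mathcal C$.

If $(0,\tilde X)\in\mathcal C$, multiplication on both sides by elements of $\mathcal C$ gives $\tilde\pi U\tilde XV\tilde v=0$ for all matrices $U,V$. Hence $\tilde X=0$. The symmetric statement also holds, so $\mathcal C$ is the graph of an algebra isomorphism. Thus $d=\tilde d$, and by Lemma 1(a) we may change basis in the second representation so that the two matrices of each pair are equal.

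Their determinants are then equal, and $\det M[H]=\exp\int\operatorname{tr}H$. Dividing by the positive $d$th roots of the determinants gives
$$M[D^\circ(\mathbf 1+p(\partial)f)]=M[\tilde D^\circ(\mathbf 1+q(\partial)f)]. \tag{13}$$
By analyticity, (13) also holds for complex $f$.

*Step 2: an exponential perturbation.* We prove the following claim. If $p_j(\mu)\ne0$, and if either $q_j(\mu)=0$ or $\partial_j\tilde D^\circ=0$, then $\partial_jD^\circ=0$.

Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-1/2]$ and to $1$ on $[0,\infty)$. Given a $p$-path $z=\mathbf 1+p(\partial)f$ on $[0,T]$, apply (13) on $[-1,T+1]$ to
$$f(t)+\frac{c}{p_j(\mu)}\chi(t)\chi(T-t)e^{\mu t}e_j,\qquad c\in\mathbb C.$$
Split both sides into their factors over $[-1,0]$, $[0,T]$ and $[T,T+1]$. The first factors are invertible entire functions of $c$ alone, and the last are invertible entire functions of $ce^{\mu T}$ alone. The middle factor on the left is $M[D^\circ(z+ce^{\mu t}e_j)]$. By the hypothesis of the claim, the middle factor on the right does not depend on $c$, so by (13) it equals $M[D^\circ(z)]$. Therefore
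$$M[D^\circ(z+ce^{\mu t}e_j)]=V_-(c)\,M[D^\circ(z)]\,V_+(ce^{\mu T}),$$
with entire functions $V_\pm$ independent of $T$ and $f$. Equation (13) with $f=0$ gives $V_\pm(0)=I$.

Write $M(a,b)=M[D^\circ(z)](a,b)$ and differentiate at $c=0$:
$$\int_0^Te^{\mu t}M(0,t)\,\partial_jD^\circ(z(t))\,M(t,T)\,dt=V_-'(0)M(0,T)+e^{\mu T}M(0,T)V_+'(0).$$
Put $A=V_+'(0)$. Taking $f=0$ and $T\to0$ shows that $V_-'(0)=-A$. The right side is then the integral over $[0,T]$ of
$$\frac d{dt}\Big(e^{\mu t}M(0,t)AM(t,T)\Big)=e^{\mu t}M(0,t)\big([D^\circ(z(t)),A]+\mu A\big)M(t,T).$$
By Corollary 7(b), $\partial_jD^\circ-[D^\circ,A]-\mu A$ takes scalar values. This remains true when $A$ is replaced by $A-(\operatorname{tr}A/d)I$, and the expression then has trace zero. So (7) holds, and Proposition 8 proves the claim.

*Step 3: conclusion.* If $p_j\ne q_j$, one of them is nonconstant, say $q_j$ by symmetry. A root $\mu$ of $q_j$ is not a root of $p_j$, so the claim gives $\partial_jD^\circ=0$. Now exchange the two inputs and apply the claim with $\mu=0$. This gives $\partial_j\tilde D^\circ=0$. ∎

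### 3.4. The identification theorem

**Theorem 10.** *Consider two systems as in Section 2, with the same set of types, rational inputs with bounded batches, and arbitrary delay distributions on $[0,\infty)$. Their outputs have the same distribution if and only if the following three conditions hold.*

(i) *The inputs have the same distribution, and hence the same classes.*

(ii) *For each class $C$ which is not exceptional, there is $b_C\in\mathbb R$ such that $\tilde L_j$ is distributed as $L_j+b_C$ for all $j\in C$.*

(iii) *For all $j,j'$ in an exceptional class, possibly equal, such that the batch $e_j+e_{j'}$ has positive rate, the difference of two independent delays of types $j$ and $j'$ has the same distribution in both systems.*

*Proof.* Assume (i)–(iii). Different classes have independent outputs, so we may treat one class. A common translation of the delays preserves the distribution of the output by stationarity. In an exceptional class, each kind of batch forms an independent Poisson stream. Single customers leave as a Poisson stream of the same rate. The departure times $(t,t')$ of the pairs of a given kind form a Poisson process on $\mathbb R^2$, whose intensity depends only on the rate and on the distribution of $t'-t$. Hence the outputs agree.

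Conversely, assume that the outputs agree. By Proposition 3, for every word,
$$R_w(\omega)\prod_l\varphi_{j_l}(\omega_l)=\tilde R_w(\omega)\prod_l\tilde\varphi_{j_l}(\omega_l),\qquad\omega\in\Omega_m. \tag{14}$$
Characteristic functions do not vanish near $0$, and $R_w,\tilde R_w$ are rational. So the two inputs have the same active words and the same classes. By Proposition 4 they have the same exceptional classes. We may again treat one class.

If the class is exceptional, then $R_w$ and $\tilde R_w$ are constants by (5). Equation (14) at $\omega=0$ shows that they are equal, which gives (i). Equation (14) for $w=(j,j')$ then gives (iii).

Suppose that the class is not exceptional, and put $r_j=\tilde\varphi_j/\varphi_j$ near $0$. For each active word, $\prod_lr_{j_l}(\omega_l)$ is rational near $0$. By Proposition 4 there is an active word of length at least three. Lemma 5 gives $a\in\mathbb C$ such that $e^{-a\omega}r_j(\omega)$ is rational for the types in that word. If $j$ and $j'$ are distinct linked types, then $r_j(\omega)r_{j'}(-\omega)$ is rational by restriction, so the property passes from $j$ to $j'$ with the same $a$. It therefore holds throughout the class.

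Since $r_j(-\omega)=\overline{r_j(\omega)}$, the function $e^{(a+\bar a)\omega}$ is rational, so $a=ib$ with $b$ real. The same symmetry lets us write
$$r_j(\omega)=e^{ib\omega}\rho_j(\omega),\qquad\rho_j(\omega)=\frac{q_j(i\omega)}{p_j(i\omega)},$$
with coprime real polynomials satisfying $p_j(0)=q_j(0)=1$. The exponentials cancel on $\Omega_m$, and (14) gives
$$R_w(\omega)\prod_lp_{j_l}(i\omega_l)=\tilde R_w(\omega)\prod_lq_{j_l}(i\omega_l). \tag{15}$$
This holds near $0$, and hence on all of $\Omega_m$ by rationality.

For smooth test functions $h_l(t)=\int e^{i\omega t}\hat h_l(\omega)\,d\omega$, the integral of $h_1\otimes\dots\otimes h_m$ against $C_w$ equals $2\pi\int_{\Omega_m}R_w(\omega)\prod_l\hat h_l(\omega_l)\,d\omega_2\cdots d\omega_m$. Thus (15) says that $\log\Phi(\varepsilon p(\partial)f)$ and $\log\tilde\Phi(\varepsilon q(\partial)f)$ have the same Taylor series in $\varepsilon$. Both functionals are entire in $\varepsilon$, so (12) holds.

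Let $J=\{j:p_j\ne q_j\}$, and suppose that $j\in J$. By Proposition 9, the second factor in
$$\Phi(h)=\exp\Big(\int_{-T}^T\theta(\mathbf 1+h(t))\,dt\Big)\cdot\pi M[D^\circ(\mathbf 1+h)](-T,T)\,v,\qquad\operatorname{supp}h\subset[-T,T],$$
does not depend on $h_j$. Hence $R_w$ is constant for every word containing $j$, and likewise $\tilde R_w$. If such a word is active, (15) gives $\prod_l\rho_{j_l}(\omega_l)=1$.

If this word had length at least three, Lemma 5 would make the rational function $\rho_j$ an exponential. Then $\rho_j=1$, contrary to $j\in J$. If it has length two, with other letter $j'$, then $\rho_{j'}(\omega)=1/\rho_j(-\omega)$, so $j'\in J$. It follows that $J$ is the whole class and that all active words have length at most two. This contradicts Proposition 4, so $J$ is empty.

Now (12) reads $\Phi=\tilde\Phi$ on smooth test functions, which gives (i). Moreover $\tilde\varphi_j(\omega)=e^{ib\omega}\varphi_j(\omega)$ near $0$. Since the delays are nonnegative, both sides are holomorphic in the upper half-plane and continuous up to the real line. By the reflection principle they agree everywhere, which gives (ii). ∎

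By (1) and (3) the input is mixing, and independent translations preserve this property [DV, Section 12.3]. One infinitely long record of departures therefore determines the distribution of the output almost surely. We do not study rates of estimation from finite records.

## 4. Special cases

### 4.1. A single queue

When $k=1$ there is one class, and Theorem 10 takes the following form.

**Corollary 11.** *Among stationary $BMAP/G/\infty$ queues with bounded batches and an irreducible finite phase process, the distribution of the departure process determines that of the arrival process. It determines the service time distribution up to a translation, unless the input is compound Poisson with batches of size at most two.*

**Example 12.** Let pairs of customers arrive according to a Poisson process. Let $L$ equal $1$ with probability $1/3$ and $0$ otherwise, and put $\tilde L=1-L$. Condition (iii) holds, so the outputs agree. The two service time distributions are not translates of each other, and the mean queue lengths differ by a factor of two. With Poisson batches of three customers, the two outputs would differ.

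### 4.2. Rational outputs

For single-server queues, the question whether a departure process can again be Markovian was raised in [OW94]. For the present model it has a complete answer. We regard simultaneous departures as one batch.

**Corollary 13.** *Suppose that the input is rational. The output is rational if and only if, for every class, either the class is a single Poisson stream without batches, or all its delays equal one constant.*

*Proof.* In the stated cases the output has the distribution of the input, by Theorem 10.

Conversely, a rational output can serve as the input of a second system with zero delays, and the two systems have the same output. In a class which is not exceptional, (ii) shows that all delays equal one constant. In an exceptional class, (iii) shows that the two independent delays of any pair that occurs are almost surely equal. They are therefore the same constant. If some pair occurs, these pairs connect the class. If none occurs, the class is a single Poisson stream. ∎

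## 5. Failure of identification for deterministic interarrival times

Theorem 10 does not extend to all semi-Markovian inputs. It fails in the setting of [RW18, Section 5].

**Proposition 14.** *There are two stationary systems with $k=2$, unit interarrival times, and batches (possibly empty) forming an irreducible aperiodic finite Markov chain, which have the same output. Their inputs differ, and their delay distributions are not translates of each other.*

*Proof.* Let $T_i=i+U$, with $U$ uniform on $[0,1]$. In the first system, the batch $(1,1)$ is always followed by $(0,2)$. Each of $(0,2)$ and $(0,0)$ is followed by $(1,1)$ or $(0,0)$ with equal probabilities. Let $L_2=0$, and let $L_1$ be uniform on $\{0,1\}$.

The arrivals $(1,1),(0,2)$ produce the departures $(1,1),(0,2)$ or $(0,1),(1,2)$, each with probability $1/2$. So the departing batches form a Markov chain on five states. In this chain, $(1,1)$ leads to $(0,2)$ and $(0,1)$ leads to $(1,2)$. Each of $(0,2)$, $(1,2)$, $(0,0)$ leads to $(1,1)$, $(0,1)$, $(0,0)$ with probabilities $1/4$, $1/4$, $1/2$. Use this chain as the input of a second system with zero delays. ∎

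## 6. Application: semi-Markovian inputs and discounted IBNR claims

Let a stationary renewal process have interarrival time $\tau$, and let $(Y_i)$ be an independent stationary Markov chain on $\{1,\dots,\kappa\}$. Its transition matrix $P$ is irreducible, with stationary distribution $\pi_Y$. The $i$th renewal brings a batch, possibly empty, which is a function of $(Y_{i-1},Y_i)$.

We assume that $\tau$ is *matrix-exponential*. This means that it has a density $\beta e^{tS}\sigma$, with a real row $\beta$, a real column $\sigma$, and a real matrix $S$ whose eigenvalues have negative real parts. Every phase-type distribution on $(0,\infty)$ is of this form.

**Lemma 15.** *This input is rational.*

*Proof.* Write $P=\sum_nP_n$, where $P_n$ keeps the transitions that bring the batch $n$. Set
$$D_n=P_n\otimes\sigma\beta+\mathbb 1_{[n=0]}\,I\otimes S,\qquad \pi=\pi_Y\otimes\frac{\beta(-S)^{-1}}{\mathbb E(\tau)},\qquad v=\mathbf 1_\kappa\otimes(-S)^{-1}\sigma,$$
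where $\mathbf 1_\kappa$ is a column of ones. We have $\beta e^{tS}(-S)^{-1}\sigma=\mathbb P(\tau>t)$, so (2) follows by expanding both sides according to the number of renewals in $(a,b]$. Direct computation gives $\pi v=1$, $\pi Q=0$ and $Qv=0$. For $\operatorname{Re}u\ge0$,
$$\det(uI-Q)=\det(uI-S)^\kappa\,\det\big(I-\mathbb E(e^{-u\tau})P\big).$$
This vanishes only at $u=0$, because $|\mathbb E(e^{-u\tau})|<1$ elsewhere. The zero is simple, since $P$ is irreducible and $\mathbb E(\tau)>0$. This proves (1). ∎

In the main model of [RW18], the chain is the sequence of claim vectors $X_i\in\{0,\dots,K\}^k$ itself. The whole amount $X_{ij}$ is reported after one delay $L_{ij}$, distributed as $L_j$. The stationary discounted IBNR amount of type $j$, with values in $[0,\infty]$, is
$$Z_j(t;\alpha)=\sum_iX_{ij}\,e^{-\alpha(T_i+L_{ij}-t)}\,\mathbb 1_{[T_i\le t<T_i+L_{ij}]},\qquad\alpha\ge0.$$
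Suppose that a report shows its date, its type $j$ and its amount $a\ge1$, but not its date of occurrence. We regard it as the departure of one customer of type $(j,a)$, and discard the types that never occur. This is the model of Section 2.

**Corollary 16.** *Consider the models just described in which $\tau$ is matrix-exponential and each $L_j$ has essential infimum $0$. Within this family, the distribution of the reports determines that of the claim occurrences. If no class is exceptional, it also determines the joint distribution of the reports and of the process $Z(\cdot\,;\alpha)$, for every $\alpha\ge0$. In that case it determines the conditional distribution of the IBNR amounts given the reports received so far.*

*Proof.* Lemma 15 allows us to apply Theorem 10. The condition on the essential infima forces $b_C=0$. If no class is exceptional, the input and the delay distributions of all types that occur are thus determined, and these specify the joint distribution. ∎

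In the model of [RW18, Section 6], each renewal brings one customer. Its service time distribution depends on the states $(Y_{i-1},Y_i)=(\ell,m)$ of the environment before and after the switch. If this pair is recorded at departure, no exceptional case arises.

**Corollary 17.** *Consider these models with $\kappa\ge2$ and matrix-exponential $\tau$, and suppose that each departure shows its pair $(\ell,m)$. Within this family, the distribution of the output determines $P$ and the distribution of $\tau$. It also determines the service time distributions of all transitions with $P(\ell,m)>0$, up to one common translation.*

*Proof.* The input determines $P$ and the distribution of $\tau$. By Lemma 15 and Theorem 10, it suffices to show that there is a single class and that it is not exceptional.

Suppose that the types split into two nonempty groups with independent arrivals. Take $(\ell,m)$ in the first group and $(\ell',m')$ in the second. For small $\varepsilon$, each of these types has a positive rate of arrivals with no other arrival of the same group within distance $2\varepsilon$. By independence and stationarity, the two types then arrive consecutively with positive probability, in either order. Consecutive types form a path of the chain, so $(\ell',m')=(m,\ell)$.

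Hence each group consists of one type, and the two types alternate. Their counts on $[0,t]$ differ by at most one. But the variances of these renewal counts tend to infinity, since $\tau$ is not constant, and this contradicts independence. So there is a single class.

Finally, some type $(\ell,m)$ with $\ell\ne m$ occurs, and it never arrives twice in succession. The input is therefore not compound Poisson. ∎
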